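# SOLUTIONS WITH LIPSCHITZ DERIVATIVES FOR LINEAR INEQUALITIES AND FOR LINEAR PROGRAMS WITH DIFFERENTIABLE VALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a linear program be solvable for every value of a parameter $t\in R^s$ that enters its right-hand side, and let the derivative of the right-hand side have a Lipschitz constant $M>0$. We prove that an optimal solution $x(t)$ with a Lipschitz derivative exists if and only if the optimal value is differentiable in $t$. For linear inequalities such a solution therefore always exists. Its derivative has Lipschitz constant at most $c_nLM$, where $L$ is any Lipschitz constant of the solution set with respect to the right-hand side and $c_n$ depends only on the number $n$ of variables. For a parameter in a compact interval, $c_n$ can be replaced by $1$ and both end values can be prescribed; in that form the bound is sharp for every program. With many parameters, $c_n$ cannot be bounded independently of $n$. Twice differentiable solutions need not exist, even for quadratic right-hand sides.

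**Key words.** linear inequalities, parametric linear programming, Hoffman constant, smooth selection, Ilmanen's lemma

**AMS subject classifications.** 15A39, 90C05, 90C31, 49J53

## 1. Introduction

This paper raises by one order of differentiability the Lipschitz continuity theorem of Mangasarian and Shiau [17] for the linear program

$$\max_x\ px\quad\text{s.t.}\quad Ax\le b,\quad Cx=d,\tag{1.1}$$

where $A\in R^{m\times n}$ and $C\in R^{k\times n}$. Linear inequalities are the case $p=0$. Write $r=(b,d)$, let $S(r)$ be the set of optimal solutions, and let $V(r)$ be the optimal value. Fix any norm $\|\cdot\|_\beta$ on $R^{m+k}$, and let $B$ be the unit ball of the $\infty$-norm. By [17, Thms. 2.2 and 2.4] there is a constant $L$ such that

$$S(r^1)\subset S(r^2)+L\|r^1-r^2\|_\beta B\quad\text{whenever } S(r^1),S(r^2)\neq\emptyset.\tag{1.2}$$

The constant can be taken independent of $p$. For inequalities the result goes back to Hoffman [10]. Sharp constants were found by Li [16]; see also [18]. Camacho, Cánovas, Gfrerer and Parra [4] determined the least $L$ for an inequality constrained program with a fixed objective. What remains to be improved is thus the conclusion rather than the constant.

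If $r(t)$ is Lipschitz, then (1.2) and the Steiner point [1, §9.4] give a Lipschitz solution $x(t)$. This solution generally has corners however smooth $r$ is, and mollifying it can destroy feasibility. We show that if the derivative $Dr$ has a Lipschitz constant $M>0$, then another solution satisfies

$$\operatorname{Lip}(Dx)\le c_nLM.\tag{1.3}$$

The only assumptions are that the program is solvable for all $t\in R^s$ and that $V(r(t))$ is differentiable. Both are plainly necessary. No Slater point, uniqueness or boundedness is required. The constant $L$ may be the least one in (1.2), and $c_n$ is independent of the data, the number of constraints and the number of parameters.

The closest earlier results known to us are the following.

- Ilmanen's lemma [11], [3] inserts a function with Lipschitz gradient between a semiconvex and a semiconcave function. It gives (1.3) for inequalities in one unknown.
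- Krylov [14] showed that a polytope-valued function with bounded continuous first and second derivatives is a convex combination of the vertices, with coefficients whose square roots are Lipschitz. Corollary 3.4 gives coefficients with Lipschitz gradients, which is a stronger property.
- Fefferman, Israel and Luli [6] reduced the existence of smooth selections of convex sets to the same question on finite sets of parameters. That is a criterion for existence, and its constants depend on the number of parameters.

Our results are arranged as follows. Theorem 2.3 extends Ilmanen's lemma from intervals to compact convex sets in $R^n$. Lemma 3.1 shows that the solution sets of (1.1) have the required convexity property, with constant $LM$, when the value is differentiable. Together they give the main result, Theorem 3.3. Theorem 3.5 treats one parameter in a compact interval. There the factor $c_n$ disappears, and the statement contains (1.2) with the same constant. Example 3.6 shows that the order of smoothness cannot be raised again. Example 3.7 shows that $c_n$ must be at least of order $\sqrt n$. Our proof gives $c_n\le n^{O(n)}$, and we do not determine its true growth.

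We use the following notation. The Euclidean norm of a parameter is $|t|$, and $Q(t):=|t|^2/2$. A vector of ones is $e$, and $e^j$ is the $j$th unit vector. Distances between solutions are measured in the $\infty$-norm. The statement $\operatorname{Lip}(Dr)\le M$ means that $r$ is differentiable and

$$\|(Dr(t^1)-Dr(t^2))z\|_\beta\le M|t^1-t^2|\,|z|\quad\text{for all } t^1,t^2,z.$$

For a continuous real function $f$ on $R^s$ or on an interval, $[f]$ is the least $N\in[0,\infty]$ such that $f+NQ$ is convex and $f-NQ$ is concave. It is standard that $[f]=\operatorname{Lip}(\nabla f)$; see [5, Ch. 3]. A bound on $[f]$ can be checked on lines and passes to limits. For a vector function we put $[x]:=\max_j[x_j]=\operatorname{Lip}(Dx)$.

## 2. Paraconvex families of convex sets

Let $F(t)\subset R^n$ be nonempty, closed and convex for each $t$ in $R^s$ or in an interval. Following Rolewicz [19], we call $F$ *paraconvex with constant* $N$ if for all $t^0,t^1$ and all $\lambda\in[0,1]$,

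$$(1-\lambda)F(t^0)+\lambda F(t^1)\subset F(t)+NqB,\tag{2.1}$$

where

$$t:=(1-\lambda)t^0+\lambda t^1,\qquad q:=\tfrac12\lambda(1-\lambda)|t^1-t^0|^2 .$$

The symbols $t$ and $q$ keep this meaning whenever we verify (2.1). Note that $q=(1-\lambda)Q(t^0)+\lambda Q(t^1)-Q(t)$. Hence a continuous single-valued $x$ satisfies (2.1) exactly when $[x]\le N$. When families are added, their constants add.

We need two lemmas. The case $\theta=1$ of the first is Ilmanen's lemma. The use of convex envelopes to obtain Lipschitz gradients is taken from [13], [2].

**LEMMA 2.1** (Insertion near the upper function). *Let $l\le h$ be real functions on $R^s$, with $l+NQ$ convex and $h-NQ$ concave, where $N\ge0$. For each $\theta\in(0,1]$ there is a function $f$ with*

$$h-\theta(h-l)\le f\le h,\qquad [f]\le K:=(2-\theta)N/\theta .$$

*Proof.* Fix $t^0$. There is a vector $a$ such that $l(t^0+z)\ge l(t^0)+az-NQ(z)$ for all $z$. Concavity of $h-NQ$ and the inequality $h\ge l$ give

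$$\begin{aligned}h(t^0+z)&\ge(1-\theta)h(t^0)+\theta h(t^0+z/\theta)-\frac{1-\theta}{\theta}NQ(z)\\&\ge(1-\theta)h(t^0)+\theta l(t^0)+az-KQ(z).\end{aligned}$$

Thus $H:=h+KQ$ has an affine minorant whose value at $t^0$ is $H(t^0)-\theta(h-l)(t^0)$. Consider the convex envelope

$$\hat H(t)=\inf\Big\{\sum_i\lambda_iH(t+z^i)\ \Big|\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iz^i=0\Big\},$$

where the sums are finite. It is finite and convex, and $f:=\hat H-KQ$ satisfies the required pointwise bounds.

Since $H-(K+N)Q$ is concave, each function $\sum_i\lambda_iH(t+z^i)-(K+N)Q(t)$ is concave in $t$. So is their infimum, which is $f-NQ$. As $K\ge N$, we get $[f]\le K$. □

The second lemma rests on Glaeser's inequality [8]: if $f\ge0$ on $R$ and $[f]\le N$, then

$$f'(\tau)^2\le2Nf(\tau).\tag{2.2}$$

Indeed, $0\le f(\tau)+f'(\tau)z+Nz^2/2$ for all $z$.

**LEMMA 2.2** (Composition with homogeneous functions). *Let $\Gamma\ne\{0\}$ be a closed convex cone in a nonnegative orthant. Let $G$ be twice continuously differentiable and positively homogeneous of degree one on an open cone containing $\Gamma\setminus\{0\}$, and put $G(0)=0$. Then every $y:R^s\to\Gamma$ with $[y]<\infty$ satisfies $[G\circ y]\le\kappa[y]$, where*

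$$\kappa:=\max_{z\in\Gamma,\ \|z\|_\infty=1}\Big(\sum_i|\partial_iG(z)|+2\sum_{i,j}|\partial_i\partial_jG(z)|\Big).$$

*Proof.* By restricting to lines we may take $s=1$. We may also assume that $y$ never vanishes: replace it by $y+\varepsilon y^0$ with $0\ne y^0\in\Gamma$, and let $\varepsilon\downarrow0$ at the end. Then $(G\circ y)'$ is locally Lipschitz, and almost everywhere

$$(G\circ y)''=\sum_i\partial_iG(y)\,y_i''+\sum_{i,j}\partial_i\partial_jG(y)\,y_i'y_j'.$$

Here $|y_i''|\le[y]$, and $|y_i'y_j'|\le2[y]\,\|y\|_\infty$ by (2.2). The first and second derivatives of $G$ are homogeneous of degrees $0$ and $-1$, respectively. Hence $|(G\circ y)''|\le\kappa[y]$ almost everywhere. □

To construct a selection, we cut each set across a long coordinate direction, apply induction to the sections, and patch the results. Reducing dimension and patching is a scheme familiar from [7], [6]. Here the partition of unity is a function of $n$ smoothed widths, and this keeps the number of parameters out of the estimate.

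**THEOREM 2.3** (Selections with Lipschitz derivative). *For each $n$ there is a constant $\gamma_n\ge1$ with the following property. If $F(t)\subset R^n$, $t\in R^s$, are nonempty compact convex sets, paraconvex with constant $N$, then there is a selection $x(t)\in F(t)$ with $[x]\le\gamma_nN$. One can take $\gamma_n=n^{\alpha n}$ with an absolute constant $\alpha$.*

*Proof.* Let $l_j(t)$ and $h_j(t)$ be the minimum and maximum of $x_j$ on $F(t)$. By (2.1), $l_j+NQ$ is convex and $h_j-NQ$ is concave. For $n=1$, Lemma 2.1 with $\theta=1$ proves the theorem. Let $n\ge2$, and assume the theorem for $n-1$.

*Step 1: centers and widths.* Apply Lemma 2.1 with $\theta=1/4$ to the pairs $(l_j,h_j)$ and $(-h_j,-l_j)$. We obtain functions $f_j^\pm$ with $[f_j^\pm]\le7N$ and

$$l_j\le f_j^-\le l_j+\tfrac14(h_j-l_j),\qquad h_j-\tfrac14(h_j-l_j)\le f_j^+\le h_j .$$

Put

$$\xi_j:=\tfrac12(f_j^++f_j^-),\qquad \rho_j:=\tfrac12(f_j^+-f_j^-),\qquad W:=\sum_j\rho_j.$$

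Then $[\xi],[\rho]\le7N$ and $\rho_j\ge(h_j-l_j)/4\ge0$. The set $F(t)-\xi(t)$ lies in $4W(t)B$, and it contains points with $j$th coordinate $\rho_j(t)$ and $-\rho_j(t)$.

*Step 2: cutoff functions.* Fix a smooth $\chi:R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Where $W>0$, define

$$\varphi_j:=\frac{\chi(n\rho_j/W)}{\sum_i\chi(n\rho_i/W)},\qquad \eta_j:=\frac Wn\big(1-\chi(2n\rho_j/W)\big).$$

The denominator of $\varphi_j$ is at least $1$, because some $\rho_i\ge W/n$. Where $W=0$, put $\eta_j:=0$. Then

$$0\le\eta_j\le W,\qquad \rho_j+\eta_j\ge \frac{W}{4n},\qquad \varphi_j>0\ \Rightarrow\ \eta_j=0.\tag{2.3}$$

As a function of $\rho$, $\eta_j$ is smooth and homogeneous of degree one on $\{W>0\}$. Lemma 2.2 with $\Gamma=R^n_+$ gives $[\eta_j]\le7\kappa_1N$, where $\kappa_1$ depends only on $n$.

*Step 3: sections.* Stretch the centered set in the $j$th direction by adding a segment:

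$$E_j(t):=F(t)-\xi(t)+\{\sigma e^j\mid|\sigma|\le\eta_j(t)\}.$$

The family of segments is paraconvex with constant $[\eta_j]$. Hence $E_j$ is paraconvex with constant $N':=(8+7\kappa_1)N$. Moreover $E_j(t)\subset5W(t)B$, and $E_j(t)$ contains points with $j$th coordinate $\pm(\rho_j+\eta_j)(t)$. In particular, the compact convex section

$$T_j(t):=\{y\in E_j(t)\mid y_j=0\}$$

is nonempty.

We claim that $T_j$ is paraconvex with constant $(1+40n)N'$. Let $z\in(1-\lambda)T_j(t^0)+\lambda T_j(t^1)$. Choose $y\in E_j(t)$ with $\|y-z\|_\infty\le N'q$. Since $z_j=0$, we have $|y_j|\le N'q$. If $y_j=0$, then $y\in T_j(t)$ and we are done.

Otherwise $W(t)>0$. By (2.3) there is a point $\bar y\in E_j(t)$ whose $j$th coordinate has sign opposite to that of $y_j$ and absolute value at least $W(t)/(4n)$. The segment from $y$ to $\bar y$ meets $T_j(t)$ at a point $y'$ with

$$\|y'-y\|_\infty\le\frac{|y_j|}{W(t)/(4n)}\cdot10W(t)\le40nN'q .$$

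This proves the claim. The sets $T_j(t)$ lie in a coordinate hyperplane, so the induction hypothesis gives selections

$$y^j(t)\in T_j(t),\qquad [y^j]\le\gamma_{n-1}(1+40n)N'.$$

*Step 4: patching.* Define $x:=\xi+\sum_j\varphi_jy^j$ where $W>0$, and $x:=\xi$ where $W=0$. If $W(t)=0$, then $F(t)=\{\xi(t)\}$. If $\varphi_j(t)>0$, then $\eta_j(t)=0$, so $\xi(t)+y^j(t)\in F(t)$. By convexity, $x(t)\in F(t)$ for every $t$.

To estimate $[x]$, put $\hat y^j:=y^j+5We$, so that $[\hat y^j]\le[y^j]+35nN$. The function $(\rho,\hat y^1,\dots,\hat y^n)$ takes values in the cone

$$\Gamma:=\Big\{(\rho,\hat y^1,\dots,\hat y^n)\ \Big|\ \rho\ge0,\ \ 0\le\hat y^j\le10\Big(\sum_i\rho_i\Big)e\ \text{ for all } j\Big\}.$$

Each component of $x-\xi=\sum_j\varphi_j(\rho)(\hat y^j-5We)$ is a smooth function of these variables, homogeneous of degree one, on the open cone $\{W>0\}$. That cone contains $\Gamma\setminus\{0\}$. Lemma 2.2 therefore gives

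$$[x]\le7N+\kappa_2\big(\gamma_{n-1}(1+40n)(8+7\kappa_1)+35n\big)N,$$

where $\kappa_2$ depends only on $n$.

In both uses of Lemma 2.2 there are at most $n+n^2$ variables, and $1/10\le W\le n$ at the points of $\Gamma$ of norm one. The explicit formulas then bound $\kappa_1$ and $\kappa_2$ by fixed polynomials in $n$. Thus $[x]\le n^\alpha\gamma_{n-1}N$ for an absolute constant $\alpha$, which completes the induction. □

With one parameter nothing is lost in the constant. The proof solves a discrete version of an obstacle problem.

**LEMMA 2.4** (Selections on an interval). *Let $F$ be paraconvex with constant $N$ on a compact interval, and let it have a closed graph. Any choice of points of $F$ at the two ends extends to a selection $x$ with $[x]\le N$.*

*Proof.* Let the interval be $[0,T]$. For $J$ a power of two, put $\delta:=T/J$ and $t_i:=i\delta$. Let $x^0$ and $x^J$ be the chosen end values, and define

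$$a^i:=(1-i/J)x^0+(i/J)x^J,\qquad \varepsilon_i:=Nt_i(T-t_i)/2.$$

By (2.1), the compact convex sets $X_i:=F(t_i)\cap(a^i+\varepsilon_iB)$ are nonempty.

To each $(x^1,\dots,x^{J-1})\in\prod X_i$ assign the set of all $(y^1,\dots,y^{J-1})$ such that

$$y^i\in F(t_i),\qquad \|y^i-\tfrac12(x^{i-1}+x^{i+1})\|_\infty\le N\delta^2/2 .$$

This set is convex, and it is nonempty by (2.1). It lies in $\prod X_i$, because $\frac12(\varepsilon_{i-1}+\varepsilon_{i+1})+N\delta^2/2=\varepsilon_i$. The assignment has a closed graph. Kakutani's fixed point theorem thus gives $x^i\in X_i$ with

$$\|x^{i-1}-2x^i+x^{i+1}\|_\infty\le N\delta^2,\qquad 0<i<J.\tag{2.4}$$

The first slope of the piecewise linear interpolant is within $NT/2$ of $(x^J-x^0)/T$. By (2.4), all other slopes are within $NT$ of the first. Hence a subsequence of the interpolants converges uniformly as $J\to\infty$. The limit $x$ is a selection, since the graph of $F$ is closed.

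By (2.4), each sequence $x^i_j+NQ(t_i)$ is convex in $i$ and each sequence $x^i_j-NQ(t_i)$ is concave. In the limit, $[x]\le N$. □

## 3. Linear inequalities and programs

Let $\mathcal R:=\{r\mid S(r)\ne\emptyset\}$, and assume that it is nonempty. By duality, $\mathcal R$ is the convex polyhedral cone of all feasible right-hand sides, and $0\in S(0)$. Throughout this section $L$ is any constant satisfying (1.2).

The graph of $S$ need not be convex when $p\ne0$. The next lemma shows that differentiability of the value makes up for this, at no cost in the constant.

**LEMMA 3.1** (Paraconvexity of solution sets). *Let $r$ map $R^s$, or a compact interval, into $\mathcal R$, with $\operatorname{Lip}(Dr)\le M$. If $V\circ r$ is differentiable in the interior of the domain, then $S(r(t))$ is paraconvex with constant $LM$.*

*Proof.* For $g\in R^n$ put $H_g(r):=\sup\{gx\mid x\in S(r)\}$. By (1.2), either $H_g\equiv+\infty$ on $\mathcal R$, or $H_g$ is finite and Lipschitz with constant $L\|g\|_1$. It suffices to prove, in the finite case, that

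$$H_g\circ r-LM\|g\|_1Q\quad\text{is concave.}\tag{3.1}$$

Indeed, (3.1) is the inclusion (2.1) written in terms of support functions, and the right side of (2.1) is closed and convex.

A solvable linear program has a basic optimal dual solution, and the finitely many basic dual solutions do not depend on the right-hand side. Apply this first to (1.1), and then to the maximization of $gx$ subject to $Ax\le b$, $Cx=d$, $px\ge V(r)$. We obtain finite sets $U$ and $U_g$ such that on $\mathcal R$

$$V(r)=\min_{u\in U}ur,\qquad H_g(r)=\min_{(w,\sigma)\in U_g}\big(wr-\sigma V(r)\big).\tag{3.2}$$

By continuity, it is enough to prove (3.1) on each open segment of the domain. We parametrize such a segment by arc length $\tau$ and write $r(\tau)$.

*Step 1: the value has a Lipschitz derivative.* Put $v(\tau):=V(r(\tau))$ and $K_1:=\max_{u\in U}[ur]$. The function $v-K_1Q$ is concave and differentiable, so $v'$ is continuous. If $u$ attains the minimum at $\tau$, then $ur-v$ has a minimum at $\tau$, and hence $v'(\tau)=ur'(\tau)$.

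Thus $v'$ is a continuous selection of finitely many $K_1$-Lipschitz functions. Near a given $\tau$, it can agree only with those of them that equal $v'(\tau)$ at $\tau$. Its Dini derivatives are therefore bounded by $K_1$ in absolute value, and $[v]\le K_1$ (compare [9]).

*Step 2: a preliminary constant.* By Step 1 and (3.2), $\phi(\tau):=H_g(r(\tau))$ is a minimum of finitely many functions with Lipschitz derivatives. Hence $\phi-K_2Q$ is concave for some finite $K_2$. Let $\psi$ be the right derivative of $\phi$. Since $\psi(\tau)-K_2\tau$ is nonincreasing, $\psi$ is differentiable almost everywhere and

$$\psi(\tau_2)-\psi(\tau_1)\le\int_{\tau_1}^{\tau_2}\psi'(\tau)\,d\tau\qquad(\tau_1<\tau_2).\tag{3.3}$$

*Step 3: the constant $LM\|g\|_1$.* By (3.2), $\mathcal R$ is covered by finitely many polyhedral subcones on each of which $H_g$ is linear. Those of the same dimension as $\mathcal R$ still cover it, since their union is closed and dense. Let $\ell_i$ be the corresponding linear functions on the span of $\mathcal R$.

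Each of these subcones has interior in that span. The Lipschitz property of $H_g$ thus gives $|\ell_i(z)|\le L\|g\|_1\|z\|_\beta$ on the span. Consequently $\phi_i:=\ell_i\circ r$ satisfies $[\phi_i]\le LM\|g\|_1$, and the sets $\{\phi=\phi_i\}$ cover the segment.

Two functions that agree on a subset of the line have equal derivatives at every nonisolated point of that subset where both are differentiable. The isolated points are countable. Using this twice gives $\psi=\phi_i'$ and then $\psi'=\phi_i''$ almost everywhere on $\{\phi=\phi_i\}$. Hence $\psi'\le LM\|g\|_1$ almost everywhere, and (3.3) yields (3.1). □

Unbounded solution sets are handled by a standard truncation device; compare [1, §9.4].

**LEMMA 3.2** (Truncation). *Let $F$ be closed and convex with $\operatorname{dist}(a,F)\le\varrho/2$, and let $\varepsilon\ge0$. Every $y\in F$ with $\|y-a\|_\infty\le\varrho+\varepsilon$ is within $3\varepsilon$ of $F\cap(a+\varrho B)$.*

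*Proof.* We may assume $\varepsilon>0$. Choose $\bar y\in F$ with $\|\bar y-a\|_\infty\le\varrho/2$. Put $\theta:=\varepsilon/(\varepsilon+\varrho/2)$ and $y':=(1-\theta)y+\theta\bar y$. Then $\|y'-a\|_\infty\le\varrho$ and $\|y'-y\|_\infty\le\theta(3\varrho/2+\varepsilon)\le3\varepsilon$. □

We can now prove the main result.

**THEOREM 3.3** (Solutions of linear programs with Lipschitz derivative). *Let $r:R^s\to\mathcal R$ satisfy $\operatorname{Lip}(Dr)\le M$, where $M>0$. The program (1.1) has a differentiable solution $x(t)\in S(r(t))$ if and only if $V\circ r$ is differentiable. In that case it has a solution with*

$$\operatorname{Lip}(Dx)\le c_nLM,\qquad c_n:=120\,n\gamma_n .$$

*If $r$ is also Lipschitz, this solution can be chosen to satisfy $\operatorname{Lip}(x)\le c_nL\operatorname{Lip}(r)$ as well.*

*Proof.* Necessity follows from $V(r(t))=px(t)$. For sufficiency put $F(t):=S(r(t))$ and $N:=LM$. If $L=0$ or $r$ is constant, then $F$ is constant and a constant solution will do. We exclude these cases. By Lemma 3.1, $F$ is paraconvex with constant $N>0$.

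*Step 1: reduction to compact sets.* Suppose that functions $a(t)$ and $\varrho(t)$ satisfy

$$[a]+[\varrho]\le4N,\qquad\operatorname{dist}(a(t),F(t))\le\varrho(t)/2.\tag{3.4}$$

Put $T(t):=F(t)\cap(a(t)+\varrho(t)B)$. A point $z\in(1-\lambda)T(t^0)+\lambda T(t^1)$ satisfies $\|z-a(t)\|_\infty\le\varrho(t)+4Nq$, and it is within $Nq$ of some $y\in F(t)$. By Lemma 3.2 with $\varepsilon=5Nq$, the point $y$ is within $15Nq$ of $T(t)$. So $T$ is paraconvex with constant $16N$, and Theorem 2.3 gives

$$x(t)\in T(t),\qquad[x]\le16\gamma_nN.\tag{3.5}$$

*Step 2: general $r$.* Since $M>0$, Taylor's formula gives $\|r(t)\|_\beta\le c+M|t|^2$ for some constant $c$. By (1.2) and $0\in S(0)$, we have $\operatorname{dist}(0,F(t))\le L\|r(t)\|_\beta$. Thus (3.4) holds with $a=0$ and $\varrho(t)=2L(c+M|t|^2)$. Now (3.5) proves the bound on $\operatorname{Lip}(Dx)$.

*Step 3: Lipschitz $r$.* We first recall how the Steiner point gives a Lipschitz selection. Let $T^0(t):=F(t)\cap2\operatorname{dist}(0,F(t))B$, and put $\varepsilon:=L\operatorname{Lip}(r)|t-t'|$. Each point of $T^0(t')$ is within $\varepsilon$ of some $y\in F(t)$ with $\|y\|_\infty\le2\operatorname{dist}(0,F(t))+3\varepsilon$. By Lemma 3.2, that point is within $10\varepsilon$ of $T^0(t)$.

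Let $h_t$ be the support function of $T^0(t)$, and let $g$ be a standard Gaussian vector. Integration by parts gives

$$x^0(t):=\mathbb E\big(g\,h_t(g)\big)=\mathbb E\,\nabla h_t(g)\in T^0(t).$$

Since $\mathbb E(|g_j|\,\|g\|_1)\le n$, the selection $x^0$ has Lipschitz constant at most $\Lambda:=10nL\operatorname{Lip}(r)$.

Put $\delta:=\Lambda^2/(2N)$ and, as in [15], form the envelopes

$$h_j(t):=\inf_z\{x^0_j(z)+NQ(t-z)\}+\delta,\qquad l_j(t):=\sup_z\{x^0_j(z)-NQ(t-z)\}-\delta .$$

Then $h_j-NQ$ is concave, $l_j+NQ$ is convex, and

$$x_j^0-\delta\le l_j\le x^0_j\le h_j\le x_j^0+\delta.$$

Lemma 2.1 with $\theta=1$ gives a function $a$ with $[a]\le N$ and $\|a(t)-x^0(t)\|_\infty\le\delta$. So (3.4) holds with $\varrho=2\delta$, and the resulting solution (3.5) stays within $3\delta$ of $x^0$.

For a unit vector $z$ and $\sigma:=\Lambda/N$, Taylor's formula gives

$$\begin{aligned}\sigma\|Dx(t)z\|_\infty&\le\|x(t+\sigma z)-x(t)\|_\infty+8\gamma_nN\sigma^2\\&\le\Lambda\sigma+6\delta+8\gamma_nN\sigma^2=(4+8\gamma_n)\Lambda\sigma .\end{aligned}$$

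Hence $\operatorname{Lip}(x)\le12\gamma_n\Lambda=c_nL\operatorname{Lip}(r)$. □

When $p=0$ the value is identically zero, and we obtain an unconditional statement.

**COROLLARY 3.4** (Solutions of linear inequalities with Lipschitz derivative). *Let the system $Ax\le b(t)$, $Cx=d(t)$ be solvable for every $t\in R^s$, and let $r=(b,d)$ satisfy $\operatorname{Lip}(Dr)\le M$ with $M>0$. Then the system has a solution with $\operatorname{Lip}(Dx)\le c_nLM$, where $L$ is the least constant in (1.2) for $p=0$.*

In particular, let $f$ map $R^s$ into a polytope with vertices $a^1,\dots,a^n$, and let $Df$ be Lipschitz. The corollary gives

$$f(t)=\sum_jx_j(t)a^j,\qquad x(t)\ge0,\qquad ex(t)=1,\qquad[x]<\infty.$$

By (2.2), each $\sqrt{x_j}$ is Lipschitz, which is Krylov's conclusion [14]. A Lipschitz square root does not by itself imply differentiability, as $(1+|t|)^2$ shows.

For a single parameter we can identify the best constant for every $A$, $C$ and $p$.

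**THEOREM 3.5** (The sharp constant for one parameter). *For $K\ge0$ the following statements are equivalent.*

(i) *Inclusion (1.2) holds with $L=K$.*

(ii) *Whenever $r$ maps a compact interval into $\mathcal R$, $\operatorname{Lip}(r')\le M$, and $V\circ r$ is differentiable in the interior, any optimal solutions at the two ends are joined by a path $x(t)\in S(r(t))$ with $\operatorname{Lip}(x')\le KM$.*

*Proof.* Assume (i). The family $S(r(t))$ has a closed graph by (1.2), and it is paraconvex with constant $KM$ by Lemma 3.1. Lemma 2.4 gives (ii).

Assume (ii), and let $r^1,r^2\in\mathcal R$ and $x^1\in S(r^1)$. The segment from $r^1$ to $r^2$ splits into finitely many pieces on which $V$ is affine, and the estimates (1.2) for consecutive pieces add. So we may assume that $V$ is affine on the whole segment.

Apply (ii) on $[-1,1]$ with

$$r(t)=r^2+t^2(r^1-r^2),\qquad M=2\|r^1-r^2\|_\beta,\qquad x(\pm1)=x^1 .$$

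Then $x(0)\in S(r^2)$ and $\|x(0)-x^1\|_\infty\le[x]/2\le K\|r^1-r^2\|_\beta$. □

The following two examples mark the limits of these results. The first uses the familiar failure of the Riesz interpolation property for quadratic forms.

*Example* 3.6 (No higher order of smoothness). Consider the inequalities in one unknown

$$x\ge0,\qquad x\ge(t_1+t_2)^2-2t_2^2,\qquad x\le2t_1^2,\qquad x\le(t_1+t_2)^2.\tag{3.6}$$

They are solvable for all $t\in R^2$, because the four differences between an upper and a lower bound are $2t_1^2$, $(t_1+t_2)^2$, $(t_1-t_2)^2$ and $2t_2^2$.

Suppose that a solution is twice differentiable at $0$. It is $O(|t|^2)$, so $\lim_{\varepsilon\to0}x(\varepsilon t)/\varepsilon^2$ is a quadratic form that solves (3.6). This form is positive semidefinite and vanishes at $(0,1)$ and $(1,-1)$, so it is zero. But (3.6) requires $x\ge1$ at $(1,0)$. Hence no solution is twice differentiable.

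Higher estimates fail for one parameter too. Fix $t_2=\varepsilon\in(0,1)$ and let $t_1\in[-1,1]$. The right-hand sides are then quadratic polynomials with coefficients bounded independently of $\varepsilon$. Every solution has $x(-\varepsilon)=x(0)=0$ and $x(\varepsilon)=2\varepsilon^2$.

If $x$ is twice differentiable, then $x\ge0$ forces $x'(-\varepsilon)=x'(0)=0$. Thus $x''=0$ somewhere in $(-\varepsilon,0)$ by Rolle's theorem, and $x''=4$ somewhere in $(0,\varepsilon)$ by Taylor's theorem. So bounds on all derivatives of $r$ give no modulus of continuity for $x''$.

*Example* 3.7 (Dependence on the number of variables). By Kashin's theorem [12], there is an absolute constant $a>0$ such that for each $k$ some $C\in R^{k\times2k}$ satisfies

$$a\|v\|_2\le\|vC\|_1\le\|v\|_2\qquad\text{for all } v\in R^k.$$

Consider the system $Cx=d$, with $n=2k$ and the Euclidean norm on $d$. By duality, (1.2) holds with $L=1/a$. For $t=(\tau,y)\in R\times R^k$ let $d(t):=\tau y$, so that $\operatorname{Lip}(Dd)\le1$.

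If $x$ is a solution with $[x]<\infty$, the matrix $X:=D_yx(1,0)-D_yx(0,0)$ satisfies $CX=I$. Its rows have Euclidean norm at most $[x]$. With $C_{\cdot j}$ the columns of $C$ and $g$ a standard Gaussian vector in $R^k$,

$$k=\operatorname{tr}(CX)\le[x]\sum_j\|C_{\cdot j}\|_2=[x]\sqrt{\pi/2}\ \mathbb E\|gC\|_1\le[x]\sqrt{\pi k/2}.$$

Hence, for even $n$, any valid factor $c_n$ in Theorem 3.3 is at least $a\sqrt{n/\pi}$.

*Remark* 3.8. Theorem 3.3 needs $M>0$, since the system $x\ge t$, $x\ge-t$ has no affine solution on $R$. Also, the complementarity results of [17] have no unconditional analogue of Corollary 3.4. The problem $x\ge0$, $x+t\ge0$, $x(x+t)=0$ has a $P$-matrix, and its only solution is $\max\{0,-t\}$.

## REFERENCES

[1] J.-P. AUBIN AND H. FRANKOWSKA, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[2] D. AZAGRA, E. LE GRUYER AND C. MUDARRA, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. Funct. Anal., 274 (2018), pp. 3003–3032.

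[3] P. BERNARD, *Lasry–Lions regularization and a lemma of Ilmanen*, Rend. Semin. Mat. Univ. Padova, 124 (2010), pp. 221–229.

[4] J. CAMACHO, M. J. CÁNOVAS, H. GFRERER AND J. PARRA, *Hoffman constant of the argmin mapping in linear optimization*, arXiv:2307.01034.

[5] P. CANNARSA AND C. SINESTRARI, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, Boston, 2004.

[6] C. FEFFERMAN, A. ISRAEL AND G. K. LULI, *Finiteness principles for smooth selection*, Geom. Funct. Anal., 26 (2016), pp. 422–477.

[7] C. FEFFERMAN AND D. H. PHONG, *On positivity of pseudo-differential operators*, Proc. Nat. Acad. Sci. U.S.A., 75 (1978), pp. 4673–4674.

[8] G. GLAESER, *Racine carrée d'une fonction différentiable*, Ann. Inst. Fourier, 13 (1963), pp. 203–210.

[9] W. W. HAGER, *Lipschitz continuity for constrained processes*, SIAM J. Control Optim., 17 (1979), pp. 321–338.

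[10] A. J. HOFFMAN, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[11] T. ILMANEN, *The level-set flow on a manifold*, Proc. Sympos. Pure Math., 54, Part 1 (1993), pp. 193–204.

[12] B. S. KASHIN, *Diameters of some finite-dimensional sets and classes of smooth functions*, Izv. Akad. Nauk SSSR Ser. Mat., 41 (1977), pp. 334–351.

[13] B. KIRCHHEIM AND J. KRISTENSEN, *Differentiability of convex envelopes*, C. R. Acad. Sci. Paris Sér. I Math., 333 (2001), pp. 725–728.

[14] N. V. KRYLOV, *On factorizations of smooth nonnegative matrix-values functions and on smooth functions with values in polyhedra*, Appl. Math. Optim., 58 (2008), pp. 373–392.

[15] J.-M. LASRY AND P.-L. LIONS, *A remark on regularization in Hilbert spaces*, Israel J. Math., 55 (1986), pp. 257–266.

[16] W. LI, *The sharp Lipschitz constants for feasible and optimal solutions of a perturbed linear program*, Linear Algebra Appl., 187 (1993), pp. 15–40.

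[17] O. L. MANGASARIAN AND T.-H. SHIAU, *Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems*, SIAM J. Control Optim., 25 (1987), pp. 583–595.

[18] J. PEÑA, J. C. VERA AND L. F. ZULUAGA, *New characterizations of Hoffman constants for systems of linear constraints*, Math. Program., 187 (2021), pp. 79–109.

[19] S. ROLEWICZ, *On paraconvex multifunctions*, Oper. Res. Verfahren, 31 (1979), pp. 539–546.
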